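# Merging with a set of probability measures: A short proof of the characterization

Claude

*Autonomous unpublished manuscript*

Noguchi (2015) showed that a prior can weakly merge with a set of probability measures exactly when the whole set is eventually generated by countably many conditioning rules. This paper gives a short, self-contained proof of that theorem. Observations are stored in boxes of fixed capacity, and each forecast is read off from a box that is already full. One second-moment estimate then replaces the large deviation analysis of the original proof. The same construction, unmodified, also yields Noguchi's characterizations for repeated games and for almost weak merging.

**Keywords.** Bayesian learning, weak merging, conditioning rules, eventual generation, martingale differences.

**JEL classification.** C72, C73, D83.

## 1. Introduction

Whether Bayesian players come to play an equilibrium depends on whether their forecasts become accurate. Kalai and Lehrer (1993) made this connection by means of *merging*, a notion due to Blackwell and Dubins (1962). For players who discount the future, accuracy over bounded horizons is enough, and this requirement is known as *weak merging* (Kalai and Lehrer 1994). Since no prior weakly merges with every probability measure, one wants to know which sets of measures a single prior can learn.

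Noguchi (2015, Theorem 1) answered this question in terms of *conditioning rules*, which are finite partitions of the set of finite histories. For instance, if the distribution of the next state depends only on the day of the week, then the process is described by a rule with seven classes. A family of rules *eventually generates* a measure if, for every tolerance, some rule in the family describes the measure within that tolerance after a finite random date. The theorem says that a set is learnable if and only if one countable family eventually generates all of its members.

Necessity follows from the triangle inequality. The difficulty lies in sufficiency, where a prior has to be constructed. Noguchi's proof, the only one we know of, defines a prior through five mutually recursive functions. It then proves a conditional large deviation inequality by induction, applies it to auxiliary classes of histories, and takes a union bound over all categories and all sample sizes.

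The proof given here runs as follows. Encode each history by the binary sequence that records which classes contain it. Give each binary word of length $n$ a box with room for $3^n$ observations. Put each new observation in the first box along its code that still has room, and forecast it by the frequencies in the preceding box. There are $2^n$ boxes at level $n$, and each has sampling variance at most $3^{-n}$. The variances therefore have a finite sum, so the sampling errors vanish almost surely. The rest of the argument is a deterministic inequality along a single path.

Several ingredients come from earlier work. The necessity argument is Noguchi's, as is the plan of using empirical frequencies on ever finer classes, with data inherited from a coarser class. Morvai and Weiss (2005) forecast a stationary process from a long recent block that has recurred often enough. They split the error into a martingale term and a continuity term, as we do, and control the first term by stationarity and an exponential inequality. Martingale arguments for forecast errors on dates selected from past information are also familiar from calibration (Dawid 1982). The storage rule is that of a digital search tree with buckets (Coffman and Eve 1970, Flajolet and Richmond 1992), with capacities that grow with depth. Cells that split after a prescribed number of observations appear in online regression as well (e.g., Gaillard and Baudin 2014). Finally, Section 5 relies on a bound on the total influence of each observation, an idea that Blanchard (2022) uses for nearest neighbor rules. Our contribution is to combine these devices into a short proof of the full characterization.

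Section 2 fixes the definitions, and Section 3 contains the proof. Sections 4 and 5 treat repeated games and almost weak merging. Section 6 compares the argument with the original one. For completeness, the Appendix proves the standard reduction to forecasts one period ahead.

## 2. Model

### 2.1 *Basic model and notations*

Let $S$ be a finite set of states and $\Delta(S)$ the set of distributions on $S$. Write $e(s)\in\Delta(S)$ for the point mass at $s$, and $\|x\|:=\max_s|x[s]|$. Any two distributions are at distance at most 1. The symbol $\#$ denotes cardinality.

Let $H$ be the set of finite sequences of states, including the empty sequence $h_0$. For an infinite history, or *path*, $h_\infty=(s_1,s_2,\dots)$, put $h_T:=(s_1,\dots,s_T)$. At *date* $T=0,1,\dots$, the forecaster knows $h_T$ and forecasts $s_{T+1}$. Let $\mathcal F_T$ be the $\sigma$-algebra generated by $h_T$. Probability measures are defined on the $\sigma$-algebra generated by all the $\mathcal F_T$.

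### 2.2 *Conditional probability systems and weak merging*

A *conditional probability system* (CPS) is a map $f:H\to\Delta(S)$. It determines a unique measure $\mu_f$ under which $s_{T+1}$ has conditional distribution $f(h_T)$ given $\mathcal F_T$. We say that $f$ is a CPS of $\mu$ if $\mu=\mu_f$. Every $\mu$ has a CPS, and any two of them agree along $\mu$-almost every path.

As in Noguchi (2015), a *prior* $\tilde\mu$ is a measure with a specified CPS, which supplies its forecasts even after histories of prior probability zero. The prior constructed below gives positive probability to every finite history, so it does not depend on this convention.

**Definition 1.** A prior $\tilde\mu$ *weakly merges* with $\mu$ if, for every $k\ge1$,
$$d_T^k:=\sup_{\mathbf A\in\mathcal F_{T+k}}\bigl|\tilde\mu(\mathbf A\mid h_T)-\mu(\mathbf A\mid h_T)\bigr|$$
tends to zero $\mu$-almost surely as $T\to\infty$. A set $M$ of measures is *weakly merged* if one prior weakly merges with every member of $M$.

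If $g$ is the CPS of $\tilde\mu$ and $f$ is a CPS of $\mu$, then weak merging is equivalent to
$$\|g(h_T)-f(h_T)\|\to0\qquad\mu\text{-a.s.}\tag{1}$$
See Lehrer and Smorodinsky (1996) or the Appendix. The original proof also starts from (1).

### 2.3 *Conditioning rules and classes*

A *conditioning rule* (CR) is a finite partition of $H$. Its elements are called *classes*.

**Definition 2** (Noguchi 2015, Definition 6). A CPS $f$ is *eventually generated* by a family $\{\mathcal P_i\}_i$ of CRs if, for every $\varepsilon>0$, there are an index $i$, a set $\mathbf Z$ with $\mu_f(\mathbf Z)=1$, and a function $T_0:\mathbf Z\to\mathbb N$ such that
$$\|f(h_T)-f(h'_{T'})\|\le\varepsilon\tag{2}$$
whenever $h_\infty,h'_\infty\in\mathbf Z$, $T\ge T_0(h_\infty)$, $T'\ge T_0(h'_\infty)$, and $h_T$ and $h'_{T'}$ lie in the same class of $\mathcal P_i$.

Let $\mathrm{EG}(\{\mathcal P_i\}_i)$ be the set of measures that have such a CPS. The function $T_0$ need not be a stopping time, or even measurable.

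## 3. Characterization of a learnable set

### 3.1 *Main result*

**Theorem 1** (Noguchi 2015). *For a set $M$ of probability measures, the following are equivalent:*

*(i) $M$ is weakly merged;*

*(ii) $M\subseteq\mathrm{EG}(\{\mathcal P_i\}_i)$ for some countable family $\{\mathcal P_i\}_i$ of CRs.*

The next two subsections prove one implication each.

### 3.2 *Bounds of weak merging*

**Proposition 1.** *Every prior $\tilde\mu$ admits a countable family $\{\mathcal P_i\}_i$ of CRs such that each measure with which $\tilde\mu$ weakly merges belongs to $\mathrm{EG}(\{\mathcal P_i\}_i)$.*

**Proof.** Let $g$ be the CPS of $\tilde\mu$. For $i\ge1$, let $\mathcal P_i$ partition $H$ according to the vector $(\lfloor i\,g(h)[s]\rfloor)_{s\in S}$. This partition is finite, and $g$ varies by at most $1/i$ on each class.

Suppose that $\tilde\mu$ weakly merges with $\mu_f$, and let $\varepsilon>0$. Take $i\ge3/\varepsilon$, and let $\mathbf Z$ be the set of paths on which the convergence in (1) holds. For $h_\infty\in\mathbf Z$, choose $T_0(h_\infty)$ so that $\|g(h_T)-f(h_T)\|\le\varepsilon/3$ for all $T\ge T_0(h_\infty)$. The triangle inequality gives (2). $\square$

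### 3.3 *Frequency-based prior*

**Proposition 2.** *If $\{\mathcal P_i\}_i$ is a countable family of CRs, then $\mathrm{EG}(\{\mathcal P_i\}_i)$ is weakly merged.*

We first construct the prior. The empty family generates nothing, so assume that the family is nonempty. List all classes of all the $\mathcal P_i$ as $\alpha_1,\alpha_2,\dots$, with repetitions if necessary. The *code* of $h\in H$ is the infinite binary sequence whose $n$th digit is 1 exactly when $h\in\alpha_n$.

Give each finite binary word $w$, including the empty word, a *box* with room for $3^{|w|}$ dates, where $|w|$ is the length of $w$. Along a path, store the dates $T=0,1,2,\dots$ in turn by the following rule:

> Put $T$ in the box of the shortest prefix of the code of $h_T$ whose box is not yet full.

Such a prefix exists because at most $T$ boxes are occupied, and it is determined by $h_T$. Let $B_w$ be the set of dates that are ever put in box $w$.

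Date 0 fills the box of the empty word. For $T\ge1$, let $w_T$ be the prefix chosen at date $T$ with its last digit deleted. By the rule, box $w_T$ has already been filled with dates earlier than $T$. Hence
$$D_T:=3^{-|w_T|}\sum_{t\in B_{w_T}}e(s_{t+1})$$
is a distribution on $S$ that is determined by $h_T$. With $u$ the uniform distribution on $S$, define
$$g(h_0):=u,\qquad g(h_T):=\frac{TD_T+u}{T+1},\qquad\tilde\mu:=\mu_g .$$
The only role of $u$ is to give every finite history positive probability. Note that $\|g(h_T)-D_T\|\le1/(T+1)$.

**Proof of Proposition 2.** Let $f$ be eventually generated by $\{\mathcal P_i\}_i$, and let $\mathbb E$ denote expectation under $\mu:=\mu_f$. By (1), it suffices to show that $\|D_T-f(h_T)\|\to0$ almost surely. The boxes up to any given length hold only finitely many dates, so
$$|w_T|\to\infty\quad\text{on every path.}\tag{3}$$

*Step 1: Sampling error.* For each word $w$, put
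$$X_w:=3^{-|w|}\sum_{t\in B_w}\bigl(e(s_{t+1})-f(h_t)\bigr).$$
Fix $w$ and $s$, and let $Y_t:=\mathbf 1\{t\in B_w\}\,\bigl(\mathbf 1\{s_{t+1}=s\}-f(h_t)[s]\bigr)$. Since $\{t\in B_w\}\in\mathcal F_t$, the $Y_t$ are martingale differences and hence orthogonal. At most $3^{|w|}$ of them are nonzero, and $|Y_t|\le1$. Thus, for every $n$,
$$\mathbb E\Bigl[\Bigl(\sum_{t<n}Y_t\Bigr)^2\Bigr]=\mathbb E\Bigl[\sum_{t<n}Y_t^2\Bigr]\le3^{|w|}.$$
Fatou's lemma gives $\mathbb E\bigl[X_w[s]^2\bigr]\le3^{-|w|}$. Summing over states and words,
$$\mathbb E\Bigl[\sum_w\|X_w\|^2\Bigr]\le\#S\sum_{n\ge0}2^n3^{-n}<\infty .$$
So $\sum_w\|X_w\|^2$ is almost surely finite. By (3),
$$X_{w_T}\to0\qquad\mu\text{-a.s.}\tag{4}$$

*Step 2: Approximation error.* Fix $\varepsilon>0$ and take $i$, $\mathbf Z$, and $T_0$ from Definition 2. Choose $r$ so that all classes of $\mathcal P_i$ occur among $\alpha_1,\dots,\alpha_r$. Fix a path in $\mathbf Z$, and let $J:=\{t:t<T_0(h_\infty)\}$ be its set of exceptional dates.

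Consider a date $T\ge1$ with $T\notin J$ and $|w_T|\ge r$. Because box $w_T$ is full,
$$D_T-f(h_T)=X_{w_T}+3^{-|w_T|}\sum_{t\in B_{w_T}}\bigl(f(h_t)-f(h_T)\bigr).$$
For $t\in B_{w_T}$, the codes of $h_t$ and $h_T$ both begin with $w_T$, so these two histories lie in the same class of $\mathcal P_i$. By (2), the summand has norm at most $\varepsilon$ if $t\notin J$, and it has norm at most 1 in any case. Therefore
$$\|D_T-f(h_T)\|\le\|X_{w_T}\|+\varepsilon+\frac{\#(B_{w_T}\cap J)}{3^{|w_T|}}.\tag{5}$$
Since $J$ is finite, (3) and (4) give $\limsup_T\|D_T-f(h_T)\|\le\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. $\square$

**Proof of Theorem 1.** Proposition 1 shows that (i) implies (ii), and Proposition 2 shows that (ii) implies (i). $\square$

## 4. Application to repeated games

Consider a repeated game with perfect monitoring, finitely many players, and finite action sets $A_j$. Put $S:=\prod_jA_j$. A behavior strategy of player $j$ is a map $\sigma_j:H\to\Delta(A_j)$. A profile $\sigma$ induces the measure $\mu(\sigma)$ whose CPS at $h$ is the product of the $\sigma_j(h)$. A prior belief of player $i$ is a profile $\rho=(\rho_j)_{j\ne i}$ of strategies for the other players.

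Let $\Psi$ assign to each strategy $\sigma_i$ a set $\Psi(\sigma_i)$ of opponents' profiles. Call $\Psi$ *learnable* if there is a belief $\rho$ such that $\mu(\sigma_i,\rho)$ weakly merges with $\mu(\sigma_i,\sigma_{-i})$ for all $\sigma_i$ and all $\sigma_{-i}\in\Psi(\sigma_i)$. Taking products and taking marginals are Lipschitz operations, so by (1) this merging condition is equivalent to
$$\|\rho_j(h_T)-\sigma_j(h_T)\|\to0\quad\text{for all }j\ne i,\qquad\mu(\sigma_i,\sigma_{-i})\text{-a.s.}$$
Let $\mathrm{EG}(\{\mathcal P_n\}_n,\sigma_i)$ be the set of profiles $\sigma_{-i}$ that satisfy Definition 2 with $\mu(\sigma_i,\sigma_{-i})$ in place of $\mu_f$ and with (2) required of every $\sigma_j$, $j\ne i$.

**Theorem 2** (Noguchi 2015). *The correspondence $\Psi$ is learnable exactly when some countable family $\{\mathcal P_n\}_n$ of CRs satisfies $\Psi(\sigma_i)\subseteq\mathrm{EG}(\{\mathcal P_n\}_n,\sigma_i)$ for every $\sigma_i$.*

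**Proof.** Given $\rho$, partition $H$ according to the integers $\lfloor n\rho_j(h)[a_j]\rfloor$, for $j\ne i$ and $a_j\in A_j$. These partitions do not depend on $\sigma_i$, and the proof of Proposition 1 applies.

Conversely, given the family, construct $g$ as in Section 3.3 and let $\rho_j(h)$ be the marginal of $g(h)$ on $A_j$. This belief does not depend on $\sigma_i$. For every $\sigma_i$, the next action of player $j$ has conditional distribution $\sigma_j(h_t)$ given $\mathcal F_t$. Steps 1 and 2 therefore apply with that action in place of $s_{t+1}$ and $\sigma_j$ in place of $f$. $\square$

## 5. Almost weak merging

Call a set $J$ of dates *sparse* if $\#(J\cap[0,n))/n\to0$. A prior *almost weakly merges* with $\mu$ if, for all $k\ge1$ and $\varepsilon>0$, the set $\{T:d_T^k>\varepsilon\}$ is $\mu$-almost surely sparse. Since $0\le d_T^k\le1$, this says that the time averages of $d_T^k$ tend to zero almost surely. The Appendix shows that it is equivalent to
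$$\frac1n\sum_{T<n}\|g(h_T)-f(h_T)\|\to0\qquad\mu\text{-a.s.}\tag{6}$$

*Almost generation* is obtained from Definition 2 by assigning a sparse set $J(h_\infty)$ to each path in $\mathbf Z$ and replacing the conditions on $T$ and $T'$ with $T\notin J(h_\infty)$ and $T'\notin J(h'_\infty)$. This is Noguchi's Definition 13, whose time functions list the complement of $J(h_\infty)$. Write $\mathrm{AG}(\{\mathcal P_i\}_i)$ for the resulting set of measures.

**Theorem 3** (Noguchi 2015). *Some prior almost weakly merges with every member of $M$ exactly when $M\subseteq\mathrm{AG}(\{\mathcal P_i\}_i)$ for a countable family $\{\mathcal P_i\}_i$ of CRs.*

**Proof.** For necessity, repeat the proof of Proposition 1 with $J(h_\infty):=\{T:\|g(h_T)-f(h_T)\|>\varepsilon/3\}$. By (6), this set is almost surely sparse.

For sufficiency, use the prior of Section 3.3. Statements (3) and (4) were proved without any assumption on $f$. Inequality (5) holds as before, now with a sparse set $J$. The dates it does not cover, namely $T=0$, $T\in J$, and those with $|w_T|<r$, form a sparse set and do not affect the limit in (6).

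It remains to average the last term of (5). If $w_T=w$, then $T$ is stored in box $w0$ or box $w1$, so there are at most $6\cdot3^{|w|}$ such dates $T$. Also, $B_{w_T}\subseteq[0,n)$ for $T<n$, and the sets $B_w$ partition the dates. Hence
$$\sum_{1\le T<n}\frac{\#(B_{w_T}\cap J)}{3^{|w_T|}}\le6\sum_w\#\bigl(B_w\cap J\cap[0,n)\bigr)=6\,\#\bigl(J\cap[0,n)\bigr)=o(n).$$
Together with (4) and (5), this shows that the averages in (6) almost surely have upper limit at most $\varepsilon$. Let $\varepsilon\to0$ along a sequence. $\square$

## 6. Concluding remarks

*Sources of the simplification*

Three changes account for the brevity of the proof.

First, forecasts use only full boxes. In Noguchi's construction, the sample of a category grows while the category is in use, and errors are bounded simultaneously over all sample sizes. Here each box produces a single estimate, so its variance is all that is needed.

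Second, each observation is centered at its own conditional mean $f(h_t)$. Step 1 is therefore valid for every measure, and the random date $T_0$ never enters a probability calculation. The first two changes remove the large deviation argument and the auxiliary classes of Noguchi's Appendices A and B.

Third, histories are separated one class at a time, so a box and its two successors have comparable capacities. This gives the factor 6 in Section 5, which replaces Noguchi's second switching criterion and the seven-step argument of his Appendix C.

*Path-dependent conditioning rules*

Step 2 compares only initial segments of one and the same path. The prior of Section 3.3 thus weakly merges with $\mu_f$ under a hypothesis weaker than Definition 2. It is enough that, for almost every path and every $\varepsilon>0$, there are $i$ and $T_0$ such that $\|f(h_t)-f(h_T)\|\le\varepsilon$ whenever $t,T\ge T_0$ and $h_t,h_T$ lie in the same class of $\mathcal P_i$. In particular, the index $i$ may depend on the path.

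## Appendix

This appendix proves the standard equivalences (1) and (6). Put $\delta_T:=\sum_s|g(h_T)[s]-f(h_T)[s]|$. Then $d_T^1=\delta_T/2$ almost surely, and
$$\|g(h_T)-f(h_T)\|\le\delta_T\le\#S\,\|g(h_T)-f(h_T)\|.$$
So (1) and (6) are the case $k=1$ of the respective definitions. We must show that this case implies all the others.

Fix $k$ and $h_T$. For $0\le j\le k$, let $Q_j$ be the law of the next $k$ states when the first $j$ are drawn according to $f$ and the rest according to $g$. Then $Q_0$ is the prior's forecast and $Q_k$ is the true conditional law. The product formulas for $Q_j$ and $Q_{j+1}$ differ only in factor $j+1$. Summing out the later states shows that their $\ell^1$ distance is $\mathbb E[\delta_{T+j}\mid\mathcal F_T]$. Therefore
$$d_T^k\le\sum_{j=0}^{k-1}\mathbb E[\delta_{T+j}\mid\mathcal F_T]\qquad\mu\text{-a.s.}\tag{7}$$

Suppose that (1) holds, and put $V_m:=\sup_{t\ge m}\delta_t\le2$. By (7) and Lévy's upward theorem,
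$$\limsup_Td_T^k\le k\lim_T\mathbb E[V_m\mid\mathcal F_T]=kV_m\qquad\mu\text{-a.s.}$$
Since $V_m\to0$ almost surely, so does $d_T^k$.

Suppose instead that (6) holds. Write
$$\delta_{T+j}-\mathbb E[\delta_{T+j}\mid\mathcal F_T]=\sum_{l=1}^{j}\Bigl(\mathbb E[\delta_{T+j}\mid\mathcal F_{T+l}]-\mathbb E[\delta_{T+j}\mid\mathcal F_{T+l-1}]\Bigr).$$
For fixed $j$ and $l$, the summand is a bounded martingale difference sequence in $T$. By the strong law for such sequences, its time averages tend to zero almost surely. The time averages of $\delta_{T+j}$ tend to zero by (6). By (7), so do those of $d_T^k$. $\square$
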